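# A low-rank framework for infinite-horizon stochastic linear programs with few cuts or few states

Claude

*Autonomous unpublished manuscript*

**Abstract** The known worst-case bounds for nested Benders decomposition are exponential in the state dimension or in the horizon, even on instances where a few cuts would be enough. We show that a small set of good cuts only needs to exist. Consider a discounted infinite-horizon stochastic linear program with finitely many i.i.d. scenarios, relatively complete recourse, and states and stage costs that are bounded and normalized. We give a randomized algorithm whose lower bound, with high probability, is valid and at most $\epsilon$ below the best bound that any Benders scheme can derive with $r$ cuts of slope at most $L$. Its number of arithmetic operations and single-stage linear programs is polynomial in $r$, $L$, $1/\epsilon$, the effective horizon $H$ and the size of a stage. If $r$ such cuts approximate the value function uniformly within $\gamma$, the algorithm yields a feasible policy whose expected cost is within $\gamma H^2+\epsilon$ of the optimum. Given an interior constant-state policy, a primal version comes within $\epsilon$ of every policy that visits at most $r$ states. Both results rest on the fact that few cuts and few states give rise to functions of the sample path that have low rank.

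**Keywords** Benders Decomposition · Stochastic Programming · Computational Complexity · Low-Rank Approximation

## 1 Introduction

Many planning problems repeat without a natural end. At each stage a planner observes a random event, takes an action, and hands a state, such as a vector of inventories, to the next stage. With linear constraints and discounted linear costs, this is an infinite-horizon stochastic linear program. The standard solution methods descend from Stochastic Dual Dynamic Programming (SDDP) [21] and approximate the value function from below by Benders cuts.

These methods are used in the hope that the instance at hand needs only a moderate number of cuts. Existing theory does not turn this hope into a guarantee. Its bounds typically count the points of a grid in the state space, so they are exponential in the dimension however simple the value function is. This leaves a basic question: if few cuts suffice, can the problem be solved efficiently, or can the search for them be a second source of intractability?

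The B$^2$ algorithm of Nannicini, Traversi and Wolfler Calvo [17] gives the question a precise form. B$^2$ keeps one pool of cuts for all stages and derives each new cut from the pool itself, so the cuts it generates form a finite certificate for an infinite problem. The experiments in [17] show that the time needed to build this certificate depends heavily on how cuts are aggregated and purged and on how paths are sampled. They also expose a difficulty on the primal side. Upper bounds rely on *constant-state policies*, which always return to one state, and the gap is hard to close when such policies are poor. One would like to use the best policy with $r$ states instead.

We give one algorithm that addresses both sides. We assume finitely many i.i.d. scenarios, relatively complete recourse on a known polytope of states, and normalized states and costs. Let $\delta$ be the discount factor and $H=1/(1-\delta)$. The work, counted in arithmetic operations and single-stage linear programs (LPs), is polynomial in the size of a stage, $H$, $1/\epsilon$ and the parameters $r$, $L$, $1/\sigma$ below. The degree of the polynomial is an absolute constant.

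- **Lower bounds (Theorem 2).** With high probability, the algorithm returns a valid lower bound that is at most $\epsilon$ below every bound derivable with $r$ Benders cuts of slope at most $L$. The comparison covers all choices of trial points, dual solutions, aggregation and purging.
- **Policies from few cuts (Theorem 3).** Suppose that $r$ valid cuts of slope at most $L$ approximate the value function within $\gamma$ on the state polytope. The cuts need not be known. Running the algorithm at each stage gives a feasible policy whose expected cost is within $\gamma H^2+\epsilon$ of the optimum.
- **Policies from few states (Theorem 4).** Suppose that we know a constant state that can be reached initially and restored from every state within distance $\sigma$. With high probability, the algorithm returns a feasible policy that costs at most $\epsilon$ more than the best policy visiting $r$ states.

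SDDP-type methods with the usual tight cuts do not have the first guarantee: they can need exponentially many cuts when two suffice. Moreover, approximating the cost of the best policy with three states is NP-hard. Our algorithm avoids these obstacles because it never looks for the cuts or the states. It competes with a larger class, the price or state processes that have low rank as functions of the past and the future of the sample path.

Section 2 states the problem. Section 3 connects cuts with rank. Section 4 describes the algorithm and proves the guarantees. Section 5 gives the two negative examples, and Section 6 concludes. We first discuss related work.

**Literature review.** Iteration bounds for dual dynamic programming were obtained by Lan [14] and Zhang and Sun [24], and for the infinite horizon by Ju and Lan [11]. Leclère [16] proves bounds that are polynomial in the horizon under random sampling, including the stationary case. All are exponential in the state dimension. The dimension-free bounds of [3,4] and the sampling methods of [15,23] are at least exponential in the number of stages. Halman and Nannicini [9] give a fully polynomial approximation scheme for scalar states. Linear and polynomial decision rules [2,6,12] give tractable primal and dual bounds, but their basis functions are fixed in advance. We are not aware of an earlier algorithm whose work is polynomial in the dimension, the horizon and the number of cuts or states that the instance needs.

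Our tools have several sources. Proposition 2 is a dual counterpart of the correspondence between piecewise linear value functions and finite-state controllers in partially observable decision processes [10,22]. Our rank is the tensor-train rank of Oseledets [20]. Keeping the significant part of a function while scanning its coordinates is the idea of Goldreich and Levin [7] and Kushilevitz and Mansour [13]. Lemma 1 is a classical analogue of the improper learner for matrix product states of Bakshi et al. [1], implemented by column sampling in the manner of Frieze, Kannan and Vempala [26]. Gopalan, Kalai and Klivans [8] combine a learner of this kind with subgradient descent to compete with decision trees. We also use the regret bound of Zinkevich [25] and primal averaging [18]. Our contribution is to show that Benders certificates fall within the reach of such methods, and to build from this an algorithm with feasible policies and polynomial work.

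## 2 Problem formulation and assumptions

We use the model of [17]. Let $K=\{1,\dots,\kappa\}$ index the scenarios. At a stage with incoming state $u\in\mathbb R^n$ and scenario $k$, we choose an action $x$ and an outgoing state $y\in\mathbb R^n$ subject to

$$Ax-Tu+Gy\ge b_k,\qquad Dx\ge d_k,\qquad Wy\ge w_k, \tag{1}$$

and pay an affine cost $f(x,y)$. Stage 0 has a given incoming state $y_{-1}$ and a special scenario $s_0=0$. Later stages have random scenarios $s_1,s_2,\ldots\in K$. A policy chooses $(x_t,y_t)$ as a function of $s_1,\dots,s_t$. The problem is

$$\text{(IHLP)}\qquad v^*=\min\Big\{\mathbb E\sum_{t\ge0}\delta^tf(x_t,y_t)\ :\ (y_{t-1},x_t,y_t)\text{ satisfies (1) with }k=s_t\text{ for all }t\Big\},$$

where $0<\delta<1$. We set $H=1/(1-\delta)$, so that $1+\delta H=H$. We assume the following.

**(A1)** The scenarios $s_1,s_2,\dots$ are i.i.d., with known probabilities $p_k>0$.

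**(A2)** We are given a polytope $Y\ni y_{-1}$. For every $u\in Y$ and $k\in K$, and for $(u,k)=(y_{-1},0)$, the solutions $(x,y)$ of (1) form a nonempty bounded set, and all of them have $y\in Y$.

We call the pairs $(u,k)$ in (A2) *roots*. Let $F_k$ be the polytope of triples $(u,x,y)$ that satisfy (1) and for which $(u,k)$ is a root.

**(A3)** $\|y\|\le1$ on $Y$, and $0\le f\le1$ on every $F_k$.

Unmarked norms of vectors are Euclidean. Assumption (A2) is relatively complete recourse together with boundedness. It is stronger than the polynomial growth condition of [17]. Assumption (A3) is obtained by rescaling and shifting. Accuracies and slopes are measured in these units, so our bounds depend polynomially on the magnitudes of the original states and costs.

For a continuous function $\varphi$ on $Y$, define

$$(\mathcal B^k\varphi)(u)=\min\{f(x,y)+\delta\varphi(y):(u,x,y)\in F_k\}.$$

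These operators are monotone. By standard dynamic programming [5], the optimal value functions satisfy

$$V^k=\mathcal B^kV,\qquad V=\sum_{k\in K}p_kV^k,\qquad v^*=V^0(y_{-1}).$$

They take values in $[0,H]$. They are convex and continuous, being uniform limits of polyhedral convex functions.

The *work* of an algorithm is its number of arithmetic operations on real numbers (including comparisons and square roots), random draws, and single-stage LPs. A single-stage LP has the constraints of some $F_k$ and $O(n)$ further variables and constraints. It contains no cuts. The LP solver is deterministic and returns primal and dual optimal solutions. We write $N$ for $\kappa$ plus the number of variables and constraints describing $F_k$. Throughout, $\epsilon,\alpha\in(0,1)$ and $L\ge1$.

## 3 Cut pools and rank: preliminaries

A *pool* $C$ consists of a nonempty finite set $C_k$ of affine functions, called cuts, for each $k\in K$. Its *size* is $\sum_k|C_k|$. Its *slope* is the largest norm of the gradient of a cut. Put

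$$V_C^k=\max_{\ell\in C_k}\ell,\qquad V_C=\sum_{k\in K}p_kV_C^k,\qquad LB(C)=(\mathcal B^0V_C)(y_{-1}).$$

Let $\gamma\ge0$. We call the pool

- *$\gamma$-closed* if $V_C^k\le\mathcal B^kV_C+\gamma$ on $Y$ for all $k\in K$;
- *$\gamma$-accurate* if $V_C^k\le V^k$ on $Y$ for all $k\in K$, and $V_C\ge V-\gamma$ on $Y$.

For a $\gamma$-closed pool we have $\max_YV_C\le1+\delta\max_YV_C+\gamma$, and hence

$$V_C\le H(1+\gamma)\quad\text{on }Y. \tag{2}$$

A *Benders scheme* is any procedure of the following kind. It starts with the zero cut for each scenario. Each cut that it generates for scenario $k$ is an affine minorant on $Y$ of $\mathcal B^kV_{C'}$, where $C'$ is a pool of cuts generated earlier.

This definition covers B$^2$ with any sampling and purging rule. It also covers single-cut methods if we count the $\kappa$ scenario cuts behind each aggregated cut, because the aggregated model lies below the multicut model.

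**Proposition 1** *(i) The cuts generated by a Benders scheme up to any time form a $0$-closed pool $C$, and every lower bound obtained from these cuts is at most $LB(C)$. (ii) A $\gamma$-accurate pool is $\delta\gamma$-closed.*

*Proof* For (i), every subpool $C'$ has $V_{C'}\le V_C$. Both claims follow from monotonicity of $\mathcal B^k$. For (ii), $V_C^k\le\mathcal B^kV\le\mathcal B^k(V_C+\gamma)=\mathcal B^kV_C+\delta\gamma$. □

Fix a horizon $\tau\ge1$, and let $s=(s_1,\dots,s_\tau)$ be a random path. We consider functions $z=(z_0,\dots,z_\tau)$ of $s$, with $z_t(s)\in\mathbb R^n$. They form a Hilbert space with

$$\langle z,z'\rangle=\sum_{t=0}^\tau\mathbb E\,[z_t(s)^\top z'_t(s)],\qquad \|z\|^2=\langle z,z\rangle.$$

We call $z$ a *process* if each $z_t$ depends only on $s_1,\dots,s_t$. When an index $j$ is understood, we split the path into the prefix $s'=(s_1,\dots,s_j)$ and the suffix $s''=(s_{j+1},\dots,s_\tau)$. These are independent by (A1).

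A process has *rank at most $r$* if, for all $1\le j\le t\le\tau$, there are scalar functions $\chi_a$ and vector functions $\beta_a$ such that

$$z_t(s',s'')=\sum_{a=1}^r\chi_a(s')\,\beta_a(s''). \tag{3}$$

In words, the past acts on $z_t$ linearly through $r$ numbers. These numbers may be arbitrary nonlinear functions of the past.

We relate cuts to rank through the Lagrangian relaxation of the link between stages. Fix a root $(u,k)$ and put $s_0=k$. A *relaxed plan* $\zeta$ chooses $(u_t,x_t,y_t)\in F_{s_t}$ as a function of $s_1,\dots,s_t$, for $t=0,\dots,\tau$, with $u_0=u$. It need not satisfy $u_t=y_{t-1}$. Relaxed plans form a convex set. For a process $\pi$ of prices, define

$$\mathcal L(\zeta,\pi)=\mathbb E\Big[\sum_{t=0}^\tau\delta^tf(x_t,y_t)+\sum_{t=1}^\tau\delta^t\pi_t^\top(y_{t-1}-u_t)\Big],\qquad \Lambda(\pi)=\min_\zeta\mathcal L(\zeta,\pi). \tag{4}$$

An optimal policy gives a relaxed plan with $u_t=y_{t-1}$, and costs are nonnegative. Therefore

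$$\Lambda(\pi)\le V^k(u)\quad\text{for every process }\pi. \tag{5}$$

Let $\bar\pi_t=\mathbb E[\pi_{t+1}\mid s_1,\dots,s_t]$ for $t<\tau$, and let $\bar\pi_\tau=0$. Conditioning in (4) shows that a minimizing plan is obtained by solving, separately at each stage,

$$\min\{f(x_t,y_t)-\pi_t^\top u_t+\delta\bar\pi_t^\top y_t:(u_t,x_t,y_t)\in F_{s_t}\}, \tag{6}$$

with $u_0=u$ fixed at $t=0$. Along a given path this takes $\tau+1$ single-stage LPs.

The next result says that prices of rank $r$ can do whatever $r$ cuts can do.

**Proposition 2** *Let $C$ be a $\gamma$-closed pool of size at most $r$ and slope at most $L$, and let $\zeta$ be a relaxed plan. There is a process $\pi$ of rank at most $r$, with $\|\pi\|\le L\sqrt\tau$, such that*

$$\mathcal L(\zeta,\pi)\ge f(x_0,y_0)+\delta V_C(y_0)-\gamma H-\delta^{\tau+1}H.$$

*Proof* Regard $C$ as the disjoint union of the sets $C_i$, $i\in K$. Fix $\ell\in C_i$. Since the pool is $\gamma$-closed,

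$$\min_{(\tilde u,x,y)\in F_i}\ \max_{(\mu_j)_{j\in K}}\Big\{f(x,y)-\ell(\tilde u)+\delta\sum_{j\in K}p_j\sum_{\ell'\in C_j}\mu_j(\ell')\,\ell'(y)\Big\}\ge-\gamma,$$

where $\mu_j$ ranges over the probability vectors on $C_j$. The expression is affine in each of the two groups of variables, and both range over polytopes. By the minimax theorem there are probability vectors $\mu_j(\cdot\mid\ell)$ such that

$$\ell(\tilde u)\le f(x,y)+\delta\sum_{j\in K}p_j\sum_{\ell'\in C_j}\mu_j(\ell'\mid\ell)\,\ell'(y)+\gamma\qquad\text{for all }(\tilde u,x,y)\in F_i. \tag{7}$$

Let $M_j$ be the $|C|\times|C|$ matrix whose entry $(\ell',\ell)$ is $\mu_j(\ell'\mid\ell)$ if $\ell'\in C_j$, and zero otherwise.

Let $\nu_1$ be the unit vector of a cut in $C_{s_1}$ that attains $V_C^{s_1}(y_0)$. Define $\nu_{t+1}=M_{s_{t+1}}\nu_t$ for $1\le t\le\tau$, using one extra scenario $s_{\tau+1}$. Then $\nu_t$ is a probability vector supported on $C_{s_t}$. Put

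$$\ell_t=\sum_{\ell\in C}\nu_t(\ell)\,\ell,\qquad \pi_t=\nabla\ell_t,\qquad\pi_0=0.$$

We have $\|\pi_t(s)\|\le L$ on every path. For $1\le j\le t$ we have $\nu_t=M_{s_t}\cdots M_{s_{j+1}}\nu_j$. Thus (3) holds with the entries of $\nu_j$ as the functions $\chi_a$, and $\pi$ has rank at most $r$.

Let $\bar\ell_t=\mathbb E[\ell_{t+1}\mid s_1,\dots,s_t]$. Averaging (7) with the weights $\nu_t$ gives

$$\ell_t(u_t)\le f(x_t,y_t)+\delta\bar\ell_t(y_t)+\gamma\qquad(1\le t\le\tau).$$

Since $\pi_t^\top(y_{t-1}-u_t)=\ell_t(y_{t-1})-\ell_t(u_t)$, it follows that

$$\mathbb E\big[f(x_t,y_t)+\pi_t^\top(y_{t-1}-u_t)\big]\ge\mathbb E\,\bar\ell_{t-1}(y_{t-1})-\delta\,\mathbb E\,\bar\ell_t(y_t)-\gamma.$$

Multiply by $\delta^t$ and sum over $t=1,\dots,\tau$. The right-hand side telescopes, so

$$\mathcal L(\zeta,\pi)\ge f(x_0,y_0)+\delta\bar\ell_0(y_0)-\delta^{\tau+1}\mathbb E\,\bar\ell_\tau(y_\tau)-\gamma\sum_{t=1}^\tau\delta^t.$$

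By the choice of $\nu_1$, $\bar\ell_0(y_0)=V_C(y_0)$. By (2), $\bar\ell_\tau\le V_C\le H(1+\gamma)$ on $Y$. Finally, $\sum_{t=1}^\tau\delta^t+\delta^{\tau+1}H=\delta H\le H$. □

## 4 Description of the algorithm and convergence

The space of processes has exponential dimension, and the processes of rank at most $r$ do not form a convex set. We run subgradient descent in a subspace that grows during the computation. Before each step we enlarge the subspace until the part of the subgradient outside it is almost orthogonal to every process of low rank.

### 4.1 Description of the algorithm

For $j=0,\dots,\tau$ we maintain a linear space $U_j$ of scalar functions of $(s_1,\dots,s_j)$, with inner product $\mathbb E[\chi\chi']$. We call its elements *features*. Let $\phi_j$ be the column vector of an orthonormal basis of $U_j$. The space $U_0$ consists of the constants.

The functions

$$\phi_{j-1,a}(s_1,\dots,s_{j-1})\,\frac{\mathbf 1[s_j=k]}{\sqrt{p_k}},\qquad a\le\dim U_{j-1},\ k\in K,$$

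are orthonormal. Denote their vector by $\psi_j$ and their span by $U_{j-1}^+$. We maintain the inclusion

$$U_j\subseteq U_{j-1}^+\qquad(1\le j\le\tau). \tag{8}$$

We can therefore store $\phi_j$ as a matrix $O_j$ with orthonormal rows such that $\phi_j=O_j\psi_j$. All features can be evaluated on a given path with $\tau$ matrix-vector products. To add a feature, we apply Gram–Schmidt to its coefficient vector. Old basis functions are kept, and stored matrices are padded with zeros when a basis grows.

Let $\mathcal U$ be the space of processes of the form $z_t=Z_t\phi_t$, $t=0,\dots,\tau$. We store such a process through the matrices $Z_t$. Its squared norm is $\sum_t\|Z_t\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

At iteration $i$, the algorithm receives a subroutine that evaluates a function $g^i:K^\tau\to\mathbb R^{n(\tau+1)}$ on any path. This function may depend on the iterates $z^1,\dots,z^i$, and it need not be a process. We require $\|g^i(s)\|\le\Gamma$ for all $s$. All draws below are independent and follow the scenario distribution.

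---

**Algorithm 1** `LowRankDescent`$(\tau,R,\Gamma,m)$

1. Let every $U_j$ be the space of constants. Set $z^1=0$ and $\theta=R/(\Gamma\sqrt m)$.
2. For $i=1,\dots,m$, with $g=g^i$:
   - **(a) Generate features.** For $j=1,\dots,\tau$, in this order, let $d=\dim U_{j-1}^+$ and repeat the following $m$ times.
     - Draw one suffix $s''$ and $dm$ prefixes $s'$.
     - Let $\hat S$ be the average of $\psi_j(s')\,g(s',s'')^\top$ over these prefixes.
     - Add the entries of $\hat S^\top\psi_j$ to $U_j$.
   - **(b) Estimate the projection.** Draw $m\sum_t\dim U_t$ paths. Let $\hat Z_t$ be the average of $g_t(s)\phi_t(s)^\top$ over them. Set $\hat g^i_t=\hat Z_t\phi_t$ for $t=0,\dots,\tau$.
   - **(c) Step.** Set $z^{i+1}=z^i-\theta\hat g^i$. If its norm exceeds $R$, rescale it to norm $R$.
3. Return $z^1,\dots,z^m$.

---

Step (a) preserves (8), and all iterates stay in $\mathcal U$. The number of features added to $U_j$ does not depend on the dimension of $U_{j-1}$, so the dimensions do not multiply along the horizon. At all times $\dim U_j\le1+m^2n(\tau+1)$. The work and the number of evaluations of the $g^i$ are thus polynomial in $m$, $n$, $\kappa$ and $\tau$.

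### 4.2 Convergence

We first analyze one execution of step (a), conditionally on everything that precedes it.

**Lemma 1** *Let $\bar g$ be the orthogonal projection of $g$ onto $\mathcal U$ after step (a). There are random variables $e_1,\dots,e_\tau\ge0$, with $\mathbb Ee_j\le2\Gamma^2/\sqrt m$, such that for every $r$ and every process $z$ of rank at most $r$,*

$$|\langle g-\bar g,z\rangle|\le\sqrt{r(\tau+1)}\;\|z\|\sum_{j=1}^\tau\sqrt{e_j}.$$

*Proof* Fix $j$, and condition on the draws made for smaller indices. The space $U_{j-1}^+$ is then in its final form for this execution. For a suffix $s''$, define

$$S(s'')=\mathbb E_{s'}\big[\psi_j(s')g(s',s'')^\top\big],\qquad\Sigma=\mathbb E_{s''}\big[S(s'')S(s'')^\top\big].$$

Bessel's inequality gives $\|S(s'')\|_F\le\Gamma$. Let $S_1,\dots,S_m$ be the values of $S$ at the sampled suffixes, and let $\hat S_1,\dots,\hat S_m$ be their estimates. Put

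$$e_j=\Big\|\Sigma-\frac1m\sum_{l=1}^mS_lS_l^\top\Big\|_F+\frac1m\sum_{l=1}^m\|S_l-\hat S_l\|_F^2.$$

The matrices $S_lS_l^\top$ are independent, have mean $\Sigma$, and have Frobenius norm at most $\Gamma^2$. The first term therefore has expectation at most $\Gamma^2/\sqrt m$. Each $\hat S_l$ averages $dm$ independent unbiased estimates of $S_l$, whose second moments are at most $\Gamma^2\,\mathbb E\|\psi_j\|^2=\Gamma^2d$. The second term therefore has expectation at most $\Gamma^2/m$. This proves the bound on $\mathbb Ee_j$.

Let $\chi\in U_{j-1}^+$ be orthogonal to the enlarged space $U_j$, with $\mathbb E\chi^2\le1$. Write $\chi=c^\top\psi_j$. Then $\|c\|\le1$ and $\hat S_l^\top c=0$ for all $l$. Consequently $\|S_l^\top c\|\le\|S_l-\hat S_l\|_F$, and

$$\mathbb E_{s''}\big\|\mathbb E_{s'}[\chi(s')g(s',s'')]\big\|^2=c^\top\Sigma c\le e_j. \tag{9}$$

Let $P_j$ act on a function of the path by projecting its dependence on $(s_1,\dots,s_j)$ onto $U_j$, for each suffix and each component. Then $P_0$ is the identity. Since the path has a product distribution, $P_{j-1}$ is also the projection of the dependence on $(s_1,\dots,s_j)$ onto $U_{j-1}^+$. By (8), $P_{j-1}-P_j$ acts on the prefix as the projection $Q_j$ onto the orthogonal complement of $U_j$ in $U_{j-1}^+$.

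The projection of a process $z$ onto $\mathcal U$ has components $P_tz_t$. Hence

$$\langle g-\bar g,z\rangle=\sum_{t=0}^\tau\mathbb E\big[g_t^\top(z_t-P_tz_t)\big]=\sum_{t=1}^\tau\sum_{j=1}^t\mathbb E\big[g_t^\top(P_{j-1}-P_j)z_t\big]. \tag{10}$$

Fix $j\le t$ and take a representation (3). After a change of basis we may assume that the functions $\chi_a$, at most $r$ in number, are orthonormal. Then $\sum_a\mathbb E\|\beta_a\|^2=\mathbb E\|z_t\|^2$. The corresponding term of (10) equals

$$\sum_a\mathbb E_{s''}\Big[\beta_a(s'')^\top\,\mathbb E_{s'}\big[(Q_j\chi_a)(s')\,g_t(s',s'')\big]\Big].$$

By (9) and the Cauchy–Schwarz inequality, its absolute value is at most

$$\sqrt{e_j}\sum_a\big(\mathbb E\|\beta_a\|^2\big)^{1/2}\le\sqrt{r\,e_j}\,\big(\mathbb E\|z_t\|^2\big)^{1/2}.$$

Sum over $j$ and $t$, and use $\sum_t(\mathbb E\|z_t\|^2)^{1/2}\le\sqrt{\tau+1}\,\|z\|$. □

The errors of different stages add up in (10), and none is amplified by another stage. This is why the dependence on the horizon is polynomial.

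**Theorem 1** *Assume (A1), and let $\|g^i(s)\|\le\Gamma$ for all $i$ and $s$. There is a random variable $\Delta\ge0$, determined by the run of Algorithm 1, with*

$$\mathbb E\Delta\le5R\Gamma(\tau+1)^{3/2}m^{-1/4},$$

*such that, simultaneously for all $r\ge1$ and all processes $z$ of rank at most $r$ with $\|z\|\le R$,*

$$\frac1m\sum_{i=1}^m\langle g^i,z^i-z\rangle\le\sqrt r\,\Delta.$$

*Proof* Let $\bar g^i$ and $e_j^i$ be given by Lemma 1 at iteration $i$. Conditionally on all that precedes step (b), $\hat g^i$ is an unbiased estimate of $\bar g^i$. An estimate from a single path has second moment at most $\Gamma^2\sum_t\dim U_t$. Since also $\|\bar g^i\|\le\Gamma$, we have

$$\mathbb E\|\hat g^i-\bar g^i\|^2\le\Gamma^2/m,\qquad\mathbb E\|\hat g^i\|^2\le2\Gamma^2. \tag{11}$$

Features are never removed, so $z^i\in\mathcal U$ and $\langle g^i-\bar g^i,z^i\rangle=0$. In particular, we need no bound on the rank of $z^i$. Lemma 1 and $\|z^i-z\|\le2R$ now give

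$$\langle g^i,z^i-z\rangle\le\langle\hat g^i,z^i-z\rangle+2R\|\hat g^i-\bar g^i\|+R\sqrt{r(\tau+1)}\sum_j\sqrt{e^i_j}.$$

The rescaling in step (c) is the projection onto the ball of radius $R$, which contains $z$. Thus

$$\|z^{i+1}-z\|^2\le\|z^i-z\|^2-2\theta\langle\hat g^i,z^i-z\rangle+\theta^2\|\hat g^i\|^2.$$

Summing over $i$ proves the claimed inequality with

$$\Delta=\frac{R^2}{2\theta m}+\frac1m\sum_{i=1}^m\Big(\frac\theta2\|\hat g^i\|^2+2R\|\hat g^i-\bar g^i\|+R\sqrt{\tau+1}\sum_j\sqrt{e_j^i}\Big).$$

By (11), Lemma 1 and Jensen's inequality,

$$\mathbb E\Delta\le\tfrac72R\Gamma m^{-1/2}+\sqrt2\,R\Gamma\,\tau\sqrt{\tau+1}\,m^{-1/4}\le5R\Gamma(\tau+1)^{3/2}m^{-1/4}.\qquad\square$$

### 4.3 Computation of lower bounds

We apply Algorithm 1 to the prices in (4). The result is a lower bound, together with one decision that is good for all small pools at once.

**Theorem 2** *Assume (A1)–(A3). Given a root $(u,k)$ and $r,L,\epsilon,\alpha$, a randomized algorithm returns a number $LB$ and a decision $(\hat x,\hat y)$ with $(u,\hat x,\hat y)\in F_k$. Its work is polynomial in $N$, $H$, $r$, $L$, $1/\epsilon$ and $1/\alpha$. With probability at least $1-\alpha$, we have $LB\le V^k(u)$ and*

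$$f(\hat x,\hat y)+\delta V_C(\hat y)\le LB+\gamma H+\epsilon \tag{12}$$

*for every $\gamma\ge0$ and every $\gamma$-closed pool $C$ of size at most $r$ and slope at most $L$.*

*In particular, at the root $(y_{-1},0)$ and on the same event,*

$$LB(C)-\epsilon\le LB\le v^*$$

*for the pool $C$ of every run of a Benders scheme that generates at most $r$ cuts in total, each of slope at most $L$.*

*Proof* Take $\tau=\lceil H\ln(4H/\epsilon)\rceil$, so that $\delta^{\tau+1}H\le\epsilon/4$. Run Algorithm 1 with $R=L\sqrt\tau$ and $\Gamma=2\sqrt\tau$, and call its iterates $\pi^i$. Let $\zeta^i$ be the plan defined by (6) for $\pi^i$. Supply the function

$$g_0^i=0,\qquad g^i_t=\delta^t(u^i_t-y^i_{t-1})\quad(1\le t\le\tau).$$

By (A3), $\|g^i(s)\|\le\Gamma$. Each conditional mean $\bar\pi^i_t$ is a sum of $\kappa$ terms, so $g^i(s)$ can be evaluated with polynomial work.

Choose

$$m=\big\lceil\big(40\sqrt r\,R\Gamma(\tau+1)^{3/2}/(\alpha\epsilon)\big)^4\big\rceil.$$

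Then $\sqrt r\,\mathbb E\Delta\le\alpha\epsilon/8$. By Markov's inequality, $\sqrt r\Delta\le\epsilon/4$ with probability at least $1-\alpha/2$. Assume that this event occurs.

Let $\bar\zeta=\frac1m\sum_i\zeta^i$, which is a relaxed plan, and let $(\hat x,\hat y)$ be its decision at stage 0. Only this decision needs to be computed. Let $\bar\Lambda=\frac1m\sum_i\Lambda(\pi^i)$. By (5), $\bar\Lambda\le V^k(u)$.

For every process $\pi$, definition (4) gives

$$\mathcal L(\zeta^i,\pi)=\Lambda(\pi^i)+\langle g^i,\pi^i-\pi\rangle.$$

Since $\mathcal L$ is affine in the plan, Theorem 1 yields $\mathcal L(\bar\zeta,\pi)\le\bar\Lambda+\epsilon/4$ for all $\pi$ of rank at most $r$ and norm at most $R$. This holds for all such $\pi$ simultaneously. We may therefore use the process that Proposition 2 associates with $C$ and $\bar\zeta$, and obtain

$$f(\hat x,\hat y)+\delta V_C(\hat y)\le\bar\Lambda+\gamma H+\epsilon/2. \tag{13}$$

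It remains to estimate $\bar\Lambda$. Draw $i$ uniformly, draw a path $s$, and evaluate the expression inside the expectation in (4) for $(\zeta^i,\pi^i)$. This is an unbiased estimate of $\bar\Lambda$. Its absolute value is at most $H+\Gamma\|\pi^i(s)\|$, so its second moment is at most $(H+\Gamma R)^2$.

Average $\lceil32(H+\Gamma R)^2/(\alpha\epsilon^2)\rceil$ independent copies. By Chebyshev's inequality, the average is within $\epsilon/4$ of $\bar\Lambda$ with probability at least $1-\alpha/2$. Let $LB$ be this average minus $\epsilon/4$. Then $\bar\Lambda-\epsilon/2\le LB\le\bar\Lambda$. This proves that $LB$ is valid and, with (13), proves (12).

The last statement follows from Proposition 1(i), because at the root $(y_{-1},0)$ the left-hand side of (12) is at least $LB(C)$. □

Purged cuts count towards $r$ in the last statement. Cuts that play no part in the derivation of the final bound can be left out, since the remaining ones, with the zero cuts, still form a $0$-closed pool. The comparison is thus with the shortest derivation of the bound that respects the slope limit.

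### 4.4 Computation of policies

If an accurate pool exists, (12) says that the decision $(\hat x,\hat y)$ is nearly optimal. Repeating the computation at every stage solves (IHLP).

**Theorem 3** *Assume (A1)–(A3). Given $r,L,\epsilon$, there is a randomized policy that is feasible on every path and whose work per stage is polynomial in $N$, $H$, $r$, $L$ and $1/\epsilon$. If a $\gamma$-accurate pool of size at most $r$ and slope at most $L$ exists, the expected cost of this policy is at most*

$$v^*+\gamma H^2+\epsilon.$$

*The policy uses neither the pool nor the value of $\gamma$.*

*Proof* At stage $t$, run the algorithm of Theorem 2 at the root $(y_{t-1},s_t)$ with fresh randomness, accuracy $\epsilon/(2H)$ and $\alpha=\epsilon/(2H^2)$. Implement the returned decision $(x_t,y_t)$, which is always feasible. Its loss

$$\rho_t=f(x_t,y_t)+\delta V(y_t)-V^{s_t}(y_{t-1})$$

lies in $[0,H]$.

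Let $C$ be the accurate pool. By Proposition 1(ii) it is $\delta\gamma$-closed. On the event of Theorem 2, the inequalities (12), $LB\le V^{s_t}(y_{t-1})$ and $V\le V_C+\gamma$ give

$$\rho_t\le\delta\gamma+\delta\gamma H+\frac{\epsilon}{2H}\le\gamma H+\frac\epsilon{2H}.$$

The complementary event contributes at most $\alpha H$ to the expectation. Hence $\mathbb E\rho_t\le\gamma H+\epsilon/H$.

By (A1), $\mathbb EV^{s_{t+1}}(y_t)=\mathbb EV(y_t)$. The series $\sum_t\delta^t\mathbb E\rho_t$ therefore telescopes to the expected cost of the policy minus $v^*$. Its sum is at most $\gamma H^2+\epsilon$. □

When the scenario value functions are Lipschitz, the hypothesis can be stated in terms of $V$ alone.

**Corollary 1** *Assume (A1)–(A3), and let every $V^k$, $k\in K$, be $L$-Lipschitz on $Y$. Suppose that $|V-\max_{a\le r}\ell_a|\le\gamma$ on $Y$ for some affine functions $\ell_1,\dots,\ell_r$. Then the policy of Theorem 3, run with $\kappa r$ in place of $r$, has expected cost at most $v^*+2\gamma H^2+\epsilon$.*

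*Proof* Extend each $V^k$ to an $L$-Lipschitz convex function on $\mathbb R^n$ by $u\mapsto\min_{y\in Y}\{V^k(y)+L\|u-y\|\}$. Let $u_a$ minimize $V-\ell_a$ on $Y$. By the optimality conditions, the extensions have subgradients $q_{ak}$ at $u_a$ such that

$$\Big(\sum_kp_kq_{ak}-\nabla\ell_a\Big)^\top(u-u_a)\ge0\qquad\text{for all }u\in Y.$$

The cuts $\ell_{ak}(u)=V^k(u_a)+q_{ak}^\top(u-u_a)$ lie below $V^k$ and have slope at most $L$. On $Y$,

$$\sum_kp_k\ell_{ak}\ge\ell_a+V(u_a)-\ell_a(u_a)\ge\ell_a-\gamma.$$

They therefore form a $2\gamma$-accurate pool of size at most $\kappa r$. □

For example, suppose that $V$ is within $\gamma$ of a convex $L$-Lipschitz function of $d$ unknown orthonormal linear forms of the state. Tangent planes at a $(\gamma/L)$-net of the unit ball of $\mathbb R^d$ give $r\le(1+2L/\gamma)^d$, with error $3\gamma$. The work is then exponential only in $d$, and polynomial in $n$.

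We now turn to the primal side. Here we make no assumption on the value function. We use a constant-state policy to repair small infeasibilities.

**(A4)** We are given $\bar y\in Y$ and $\sigma>0$ with the following properties. Some action leads from $y_{-1}$ to $\bar y$ at stage 0. For every $k\in K$ and every $u$ in the affine hull of $Y$ with $\|u-\bar y\|_\infty\le\sigma$, there is an $x$ with $(u,x,\bar y)\in F_k$.

The constant-state policy in (A4) may be far from optimal. We say that a policy has rank at most $r$ if its state process $(y_0,\dots,y_\tau)$ has rank at most $r$ for every $\tau$.

**Theorem 4** *Assume (A1)–(A4). Given $r,\epsilon,\alpha$, a randomized algorithm constructs a policy that is feasible on every path. The construction, and each decision of the policy, take work polynomial in $N$, $H$, $r$, $1/\sigma$, $1/\epsilon$ and $1/\alpha$. With probability at least $1-\alpha$, its expected cost exceeds by at most $\epsilon$ that of every feasible policy of rank at most $r$, and that of every feasible policy that visits at most $r$ states.*

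*Proof* Suppose first that a feasible policy visits at most $r$ states. Restricting (IHLP) to these states gives a finite Markov decision process. It has an optimal policy in which $y_t$ is a function of $y_{t-1}$ and $s_t$ [5]. For this policy $y_t$ is determined by $y_j$ and the suffix, so (3) holds with the indicators of the values of $y_j$. It therefore suffices to compete with policies of rank at most $r$.

Take $\tau$ as in Theorem 2, and put $\lambda=\epsilon/(4H)$ and $M=H/(\lambda\sigma)$. For $a,a'\in\mathbb R^n$ define

$$f_k^M(a,a')=\min\{f(x,y)+M\|u-a\|_\infty+M\|y-a'\|_\infty:(u,x,y)\in F_k\}. \tag{14}$$

This function is convex and $M$-Lipschitz in each argument. One single-stage LP gives its value and a subgradient. For a process $z$, with $z_{-1}=y_{-1}$, let

$$\Phi(z)=\mathbb E\sum_{t=0}^\tau\delta^tf^M_{s_t}(z_{t-1},z_t).$$

If $z$ is the state process of a feasible policy, then $\|z\|\le\sqrt{\tau+1}$, and $\Phi(z)$ is at most the cost of that policy.

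Run Algorithm 1 with $R=\sqrt{\tau+1}$ and $\Gamma=2M\sqrt{\tau+1}$. Let $g^i(s)$ be a subgradient, at $z^i(s)$, of the sum inside the expectation. Each of its $\tau+1$ blocks has norm at most $2M$, and

$$\Phi(z^i)-\Phi(z)\le\langle g^i,z^i-z\rangle.$$

Choose $m$ by the formula in the proof of Theorem 2, and let $\bar z=\frac1m\sum_iz^i$. By Theorem 1 and convexity, with probability at least $1-\alpha$ the value $\Phi(\bar z)$ exceeds the cost of every feasible policy of rank at most $r$ by at most $\epsilon/4$.

It remains to construct a feasible policy of cost at most $\Phi(\bar z)+\epsilon/2$. At stage $t\le\tau$, compute a minimizer $(u_t,x_t,y_t)$ of (14) for scenario $s_t$ at $(\bar z_{t-1},\bar z_t)$. For $t\ge1$ let $J_t=\|y_{t-1}-u_t\|_\infty$. The triangle inequality gives

$$\Phi(\bar z)\ge\mathbb E\Big[\sum_{t=0}^\tau\delta^tf(x_t,y_t)+M\sum_{t=1}^\tau\delta^tJ_t\Big]. \tag{15}$$

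Let $t^*$ be the first $t\in\{1,\dots,\tau\}$ with $J_t>\lambda\sigma$, or $\tau+1$ if there is none. At each stage $t<t^*$, the policy moves to the state $(1-\lambda)y_t+\lambda\bar y$. At $t=0$ this is possible by (A4) and convexity of $F_0$. For $1\le t<t^*$, put

$$u'=\bar y+\frac{1-\lambda}{\lambda}(y_{t-1}-u_t).$$

This point lies in the affine hull of $Y$, and $\|u'-\bar y\|_\infty\le\sigma$. By (A4), one LP finds an $x'$ with $(u',x',\bar y)\in F_{s_t}$. The triple

$$(1-\lambda)(u_t,x_t,y_t)+\lambda(u',x',\bar y)$$

lies in $F_{s_t}$. Its first component is $(1-\lambda)y_{t-1}+\lambda\bar y$, which is the actual incoming state. The move is thus feasible, and it costs at most $f(x_t,y_t)+\lambda$. From stage $t^*$ on, the policy takes any feasible decision, which exists by (A2).

On each path the total cost is at most

$$\sum_{t=0}^\tau\delta^tf(x_t,y_t)+\lambda H+\delta^{t^*}H.$$

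If $t^*\le\tau$, then $\delta^{t^*}H\le M\delta^{t^*}J_{t^*}$. Otherwise $\delta^{t^*}H\le\epsilon/4$. Since $\lambda H=\epsilon/4$, (15) bounds the expected cost by $\Phi(\bar z)+\epsilon/2$. □

Simulating this policy gives a statistical upper bound on $v^*$ in the usual way. The comparison class contains more than finite-state policies. A linear decision rule has rank at most $n+1$, because its state is the sum of a function of the prefix and a function of the suffix. A policy whose state depends on the last $q$ scenarios has rank at most $\kappa^q$. The rank of a convex combination of policies is at most the sum of their ranks.

## 5 Two examples

### 5.1 Tight cuts can be exponentially slow when two cuts suffice

Cutting-plane methods are known to be slow in the worst case [19]. The next example shows that this can happen on instances covered by Theorems 2 and 3 with $r=2$. Call a cut *tight* if it comes from an optimal dual solution of the stage LP at a state reached in a forward pass, as in SDDP.

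**Proposition 3** *For every $n$ there is an instance satisfying (A1)–(A3), with two scenarios and $H=16(n+1)$, that has a $0$-closed, $2^{-n}$-accurate pool of two constant cuts. On this instance, every Benders scheme that adds only tight cuts needs more than $2^{n-4}$ cuts to obtain a lower bound above $v^*/2$.*

*Proof* Let $Y=[-1,1]^n$. Dividing the states by $n$ gives (A3) and changes nothing else. Label the two equally likely scenarios $k=\pm1$. Let $y_{-1}$ be a vertex of $Y$, and let stage 0 have the data of scenario $+1$. With $\omega=2^{-n}/(nH^2)$, the stage constraints and cost are

$$y=(k,u_1,\dots,u_{n-1}),\qquad x_0=\frac{1+k}4,\qquad \max\{0,|u_i|-1+\omega\}\le x_i\le2\omega\ \ (1\le i\le n),$$

$$f=x_0+H\sum_{i=1}^nx_i.$$

Here the subscripts of $u$ and $x$ denote coordinates. We have $0\le f\le1$.

On $Y$, the least stage cost lies between $(1+k)/4$ and $(1+k)/4+nH\omega$. Hence $H/4\le V\le H/4+2^{-n}$, and $v^*\ge H/4$. The constant cuts $(1+k)/4+\delta H/4$ have average $H/4$ and form the required pool.

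Forward passes visit only vertices of $Y$. Let $\varphi$ be the current convex model of $V$. By (2), $\varphi\le H$ on $Y$. Near a vertex $u$, the value of the stage LP is the sum of an affine function with gradient $Hu$ and the convex function $\delta\varphi(k,u_1,\dots,u_{n-1})$. At any other vertex $u'$, a tight cut $\ell$ generated at $u$ therefore satisfies

$$\ell(u')\le1+Hu^\top(u'-u)+\delta H\le-H.$$

Let $C$ consist of all cuts generated, including the zero cuts. Suppose that at most $2^{n-4}$ vertices were used as trial points. Then $V_C=0$ at all other vertices. The state after stage $n$ is uniformly distributed on the vertices. Applying the inequality $V_C\le\sum_kp_k\mathcal B^kV_C$ a total of $n$ times gives

$$LB(C)\le n+1+H/16=H/8\le v^*/2.\qquad\square$$

The argument applies to multicut and single-cut implementations, with any sampling and purging rule.

### 5.2 The best policy with three states is hard to find

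The policy of Theorem 4 may visit many more than $r$ states. This freedom matters.

**Proposition 4** *For instances satisfying (A1)–(A4) with $\delta=1/2$, it is NP-hard to distinguish whether the least cost of a policy visiting at most three states is $0$ or at least $1/(2\kappa)$.*

*Proof* Take a graph on the vertex set $K$, with equally likely scenarios. Let $Y=[0,1]^\kappa$, up to rescaling, and allow every move within $Y$. Then (A4) holds at the center of $Y$. The stage cost is a scalar $x\in[0,1]$, subject in scenario $k$ to $x\ge1-y_k$ and to $x\ge y_j$ for all neighbors $j$ of $k$. The right-hand side can switch these constraints on and off, so the instance has the form (1). Stage 0 has the data of scenario 1.

If the graph is 3-colorable, the indicator vectors of the color classes give a policy of cost zero. Conversely, no state has cost below $1/2$ in two adjacent scenarios. If the graph is not 3-colorable, then for any three states some scenario costs at least $1/2$ at all of them. The expected total cost is then at least $\sum_{t\ge1}2^{-t}/(2\kappa)=1/(2\kappa)$. □

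## 6 Conclusions

For bounded infinite-horizon stochastic LPs with finitely many i.i.d. scenarios and relatively complete recourse, the existence of a short Benders derivation with moderate slopes is enough to match its bound with polynomial work. If a small pool of moderate slope approximates the value function uniformly, the problem can be solved with polynomial work per decision, with a loss governed by the approximation error. On the primal side, one interior constant-state policy, whatever its cost, is enough to compete with all policies that have few states.

The results have limits. The polynomials have high degree, and we make no claim about practical performance. The lower bounds are statistical, whereas those of B$^2$ are deterministic. Work is counted in real arithmetic and single-stage LPs, and it is polynomial in $L$, $H$ and $1/\epsilon$ rather than in their logarithms. Theorem 3 requires accuracy on all of $Y$, and it would be useful to know how far this can be relaxed towards accuracy along optimal trajectories only.

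## References

1. Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R., Tang, E.: Learning the closest product state. In: Proceedings of STOC (2025)
2. Bampou, D., Kuhn, D.: Scenario-free stochastic programming with polynomial decision rules. In: Proceedings of the IEEE Conference on Decision and Control (2011)
3. Barros, P., Guigues, V.: Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161 (2026)
4. Barros, P., Guigues, V., Liang, J., Monteiro, R.D.C.: Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203 (2026)
5. Bertsekas, D.P.: Dynamic Programming and Optimal Control. Athena Scientific (1995)
6. Bodur, M., Luedtke, J.: Two-stage linear decision rules for multi-stage stochastic programming. arXiv:1701.04102 (2017)
7. Goldreich, O., Levin, L.A.: A hard-core predicate for all one-way functions. In: Proceedings of STOC (1989)
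8. Gopalan, P., Kalai, A.T., Klivans, A.R.: Agnostically learning decision trees. In: Proceedings of STOC (2008)
9. Halman, N., Nannicini, G.: Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. arXiv:1811.11680 (2018)
10. Hansen, E.A.: Solving POMDPs by searching in policy space. In: Proceedings of UAI (1998)
11. Ju, C., Lan, G.: Dual dynamic programming for stochastic programs over an infinite horizon. arXiv:2303.02024 (2023)
12. Kuhn, D., Wiesemann, W., Georghiou, A.: Primal and dual linear decision rules in stochastic and robust optimization. Mathematical Programming **130** (2011)
13. Kushilevitz, E., Mansour, Y.: Learning decision trees using the Fourier spectrum. SIAM Journal on Computing **22** (1993)
14. Lan, G.: Complexity of stochastic dual dynamic programming. Mathematical Programming **191** (2022)
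15. Lan, G., Zhou, Z.: Dynamic stochastic approximation for multi-stage stochastic optimization. arXiv:1707.03324 (2017)
16. Leclère, V.: SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713 (2026)
17. Nannicini, G., Traversi, E., Wolfler Calvo, R.: A Benders squared (B$^2$) framework for infinite-horizon stochastic linear programs. Mathematical Programming Computation **13** (2021)
18. Nedić, A., Ozdaglar, A.: Approximate primal solutions and rate analysis for dual subgradient methods. SIAM Journal on Optimization **19** (2009)
19. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
20. Oseledets, I.V.: Tensor-train decomposition. SIAM Journal on Scientific Computing **33** (2011)
21. Pereira, M., Pinto, L.: Multi-stage stochastic optimization applied to energy planning. Mathematical Programming **52** (1991)
22. Poupart, P., Boutilier, C.: Bounded finite state controllers. In: Advances in Neural Information Processing Systems (2003)
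23. Shapiro, A., Nemirovski, A.: On complexity of stochastic programming problems. In: Continuous Optimization. Springer (2005)
24. Zhang, S., Sun, X.A.: Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. Mathematical Programming **196** (2022)
25. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of ICML (2003)
26. Frieze, A., Kannan, R., Vempala, S.: Fast Monte-Carlo algorithms for finding low-rank approximations. Journal of the ACM **51** (2004)
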